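\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\oneE}{\mathbf{1}_{\mathcal{E}}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Prophet Inequality\\ with Noisy Linear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the prophet inequality in which rewards are an unknown linear function of
observed features and are seen only through noise. Kim and Perchet proved that, in the
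i.i.d.\ setting, a short exploration phase followed by lower-confidence-bound (LCB)
thresholding has competitive ratio $1-1/e$ up to an explicit estimation error. Their proof
relies on a self-normalized martingale inequality and on the matrix Chernoff inequality. We
give a short, self-contained proof that uses only the inequalities of Cauchy--Schwarz,
Jensen and Markov. The algorithm, the exploration length and the error rate are unchanged,
and the dimension and the feature norm may grow with the horizon. The key step bounds the
least eigenvalue of the Gram matrix by resampling the exploration data. The same lemmas
cover $\varepsilon$-Greedy exploration and non-identical distributions.
\end{abstract}

\section{Introduction}

A prophet inequality compares two players who face the same sequence of random rewards. The
gambler sees the rewards in order and may keep one of them, without recall. The prophet
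takes the largest. When the distributions are known, a single threshold earns $1/2$ of the
prophet's expected value for independent rewards \citep{samuel1984}, and $1-1/e$ for i.i.d.\
rewards \citep{ehsani2018,correa2021}.

For an unknown i.i.d.\ distribution, the best ratio drops to $1/e$ \citep{correa2019}.
\citet{kim2026} showed that a linear reward model restores $1-1/e$, even under observation
noise, provided the prophet's value is not too small. Their main result, Theorem~4.2 of that
paper, analyzes a policy that fits ridge regression on the first $o(n)$ stages and then
thresholds an LCB. Its proof imports two substantial results. The self-normalized bound of
\citet{abbasi2011} shows that the LCB is valid. The matrix Chernoff bound
\citep{tropp2015a}, which rests on Lieb's concavity theorem, shows that the LCB is tight. The
learned threshold is then compared with the true quantile, and the good event is carried
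through the computation of the payoff.

In this work, we prove the same theorem with neither imported result, no confidence event,
and no comparison of quantiles.

\paragraph{Eigenvalues by resampling.}
The policy accepts each candidate with probability $1/n$, whatever it has learned.
Estimation therefore affects only the value of the accepted reward, and a first-moment bound
on the error is enough. The remaining difficulty is to show that the Gram matrix of $\ell$
features has no small eigenvalue, at a cost only logarithmic in the dimension. For features
of norm at most one, this amounts to bounding a high power of the average of the
contractions $I-x_tx_t^\top$. Such a power is the expected product of factors drawn from the
sample with replacement. During the first $\ell/2$ draws, each factor is new with probability
at least $1/2$. A new factor is independent of the product so far, so it shrinks that product
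in mean square.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item \textbf{An elementary proof.} We derive the main theorem of \citet{kim2026} from three
short lemmas. Appendix~\ref{app:main} contains the whole argument and cites nothing.
\item \textbf{A finite-horizon bound.} The proof gives explicit constants, needs only noise
of finite variance, and allows any confidence radius. Radius zero removes a logarithm from
the error.
\item \textbf{Other policies.} The $\varepsilon$-Greedy guarantee and the $1/2$ guarantees
for non-identical distributions follow from the same lemmas.
\end{itemize}

\section{Related Work}

\paragraph{Prophet Inequalities with Known Distributions.}
The study of the i.i.d.\ problem goes back to \citet{hill1982}. Our stopping arguments use
the classical split of a reward into threshold and surplus \citep{samuel1984}.
Lemma~\ref{lem:accept} applies the known analysis of the $(1-1/n)$-quantile rule with random
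tie-breaking to estimated scores; see \citet{ehsani2018}, \citet{correa2021} and
\citet[Corollary~1]{goldenshluger2024}. Appendix~\ref{app:noniid} does the same for the
half-mean rule, as analyzed by \citet{kleinberg2012}.

\paragraph{Prophet Inequalities with Unknown Distributions.}
The model, the algorithms and the asymptotic guarantees below are due to \citet{kim2026}, as
is the plan of controlling the error through the least eigenvalue of the Gram matrix. Theirs
is the only earlier proof that we know. Later work of \citet{kim2026b} studies plug-in
policies for parametric reward families.

\paragraph{Regression and Random Matrices.}
Lemma~\ref{lem:error} is the standard bias--variance computation for ridge regression; see
\citet[Lemma~1]{mourtada2022}. That paper also avoids matrix concentration, but it bounds
the prediction error at a typical feature, whereas a stopping rule selects a rare one.

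The statement of Lemma~\ref{lem:gram} is known: it is a lower matrix Chernoff bound
\citep{ahlswede2002,tropp2015a} with a weaker constant. The usual proofs use the
Golden--Thompson inequality or Lieb's theorem, and \citet{tropp2015b} obtains related bounds
from symmetrization and trace inequalities. Our one-step contraction comes from the analysis
of the randomized Kaczmarz method \citep{strohmer2009}; see \citet{huang2020} for general
independent products. We have not seen resampling used to turn this contraction into a
Chernoff bound for the sum, and this is the only step for which we claim novelty.

\section{Problem Statement}

Features $x_1,\dots,x_n\in\mathbb{R}^d$ are independent, and their laws $\mathcal{D}_{x,i}$
are available to the gambler. The reward at stage $i$ is $X_i=x_i^\top\theta\ge0$, where
$\theta$ is unknown. The gambler sees $x_i$ and
\[
y_i=X_i+\eta_i,
\]
and then either stops or discards the item. The noise variables are i.i.d., independent of
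the features, and $\sigma$-sub-Gaussian. Of the last property we use only the consequences
$\E[\eta_i]=0$ and $\E[\eta_i^2]\le\sigma^2$. We write $\tau$ for the accepted index, with
$\tau=n+1$ and $X_{n+1}=0$ if there is none. The competitive ratio is $\E[X_\tau]/\OPT$,
where $\OPT=\E[\max_{i\in[n]}X_i]>0$.

\paragraph{Notation.}
We write $\|x\|_V=\sqrt{x^\top Vx}$ and $a^+=\max\{a,0\}$. The Frobenius norm is
$\|\cdot\|_F$, and $\preceq$ is the semidefinite order.

\begin{assumption}
The parameter satisfies $\|\theta\|_2^2\le S$.
\end{assumption}
\begin{assumption}
Every feature satisfies $\|x_i\|_2^2\le L$ almost surely.
\end{assumption}

The instance, including $d$, $L$, $S$ and $\sigma$, may depend on $n$. In asymptotic
statements, $\log d$ is read as $\log 2$ when $d=1$, and $\log(Ln)$ is taken to be at least a
constant multiple of $\log n$, as it is when $L\ge n^{-1/2}$. Both conventions are implicit
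in the proof of \citet{kim2026}. Our finite-horizon bounds need neither.

\section{The i.i.d.\ Setting}

In this section all features have the same law $\mathcal{D}_x$, and
$\lambda=\lmin(\E[x_1x_1^\top])>0$.

\subsection{Explore-then-Decide with LCB Thresholding}

\subsubsection{Strategy}

We recall the policy of \citet{kim2026}, leaving its confidence radius $\rho\ge0$ as a
parameter.

\paragraph{Exploration.}
The first $\ell=\ell_n$ items are rejected, where $1\le\ell<n$. From them the gambler forms
\[
G=\sum_{t=1}^{\ell}x_tx_t^\top,\qquad V=G+\beta I,\qquad
\hat\theta=V^{-1}\sum_{t=1}^{\ell}y_tx_t,\qquad\text{where }\beta>0.
\]

\paragraph{Lower Confidence Bound.}
A feature $x$ receives the score
\[
s(x)=x^\top\hat\theta-\rho\|x\|_{V^{-1}}.
\]
The original policy takes $\rho=\rho_\ell$, where
$\rho_k=\sigma\sqrt{d\log(n+nkL/(d\beta))}+\sqrt{S\beta}$.

\paragraph{Decision with LCB Threshold.}
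Given the exploration data, let $\alpha$ be a $(1-1/n)$-quantile of $s(z)$ for
$z\sim\mathcal{D}_x$. A feature \emph{passes} if its score exceeds $\alpha$, and fails if its
score is below $\alpha$. Ties are settled by independent coins, biased so that $z$ passes
with probability exactly $1/n$. The analysis of \citet{kim2026} treats the case of no atom at
$\alpha$, where the coins are never used.

\begin{algorithm}[ht]
\caption{Explore-then-Decide \citep{kim2026}}\label{alg:etd}
\begin{algorithmic}[1]
\STATE Reject items $1,\dots,\ell$, and use them to compute $s$ and $\alpha$.
\STATE Accept the first $i>\ell$ such that $x_i$ passes.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Analysis}

Our bounds involve a failure probability and an error level,
\begin{equation}\label{eq:def}
\delta=d\,e^{-\lambda\ell/(8L)},\qquad
h(\rho)=\sqrt{\frac{8L}{\lambda\ell}}\,\Bigl(\sqrt{\sigma^2d+\beta S}+\rho\Bigr).
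\end{equation}
The second half of the next statement is Theorem~4.2 of \citet{kim2026} (see
Appendix~\ref{app:main} for the proof).

\begin{theorem}\label{thm:main}
For all $1\le\ell<n$, $\beta>0$ and $\rho\ge0$, Algorithm~\ref{alg:etd} satisfies
\begin{equation}\label{eq:finite}
\frac{\E[X_\tau]}{\OPT}\ \ge\ 1-\frac1e-\frac{\ell}{n}-\delta-\frac{2h(\rho)}{\OPT}.
\end{equation}
In particular, if $\rho=\rho_{\ell_n}$, $\ell_n=o(n)$,
$\ell_n=\omega(\frac{L\log d}{\lambda})$ and $\beta$ is constant, then
\begin{equation}\label{eq:asym}
\liminf_{n\to\infty}\frac{\E[X_\tau]}{\OPT}\ge1-\frac1e-\limsup_{n\to\infty}\varepsilon_n,
\qquad
\varepsilon_n=\mathcal{O}\Biggl(\frac1{\OPT}
\sqrt{\frac{L(\sigma^2d+S)\log(Ln)}{\lambda\ell_n}}\Biggr).
\end{equation}
\end{theorem}

Substituting a value of $\ell_n$ into $\varepsilon_n$ gives their Corollary~4.3.

\begin{corollary}\label{cor:main}
In the setting of \eqref{eq:asym}, let
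$\ell_n=\lceil\frac{L(\sigma^2d+S)}{\lambda}f(n)\log(Ln)\rceil$ and
$\OPT=\omega(1/\sqrt{f(n)})$. Then $\liminf_{n}\E[X_\tau]/\OPT\ge1-1/e$.
\end{corollary}

\begin{remark}
The proof never uses that $s(x)$ is a lower bound on the reward. For the plug-in score
$s(x)=x^\top\hat\theta$, inequality \eqref{eq:finite} gives \eqref{eq:asym} without the
factor $\log(Ln)$.
\end{remark}

\subsection{$\varepsilon$-Greedy with LCB Thresholding}

The second policy of \citet{kim2026} spreads exploration over the horizon. Each stage is
independently made an exploration stage with probability $\varepsilon=\sqrt{\ell/n}$, and its
item is then recorded and rejected. At any other stage $i$, the gambler builds $s$ and
$\alpha$ from the $k_i$ samples recorded so far, with radius $\rho_{k_i}$, and stops if $x_i$
passes. The next result contains their Theorem~4.4 (see Appendix~\ref{app:greedy} for the
proof).

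\begin{theorem}\label{thm:greedy}
The $\varepsilon$-Greedy policy satisfies
\[
\frac{\E[X_\tau]}{\OPT}\ \ge\ 1-\frac1e-2\sqrt{\frac{\ell}{n}}-\delta-\frac{2h(\rho_n)}{\OPT}.
\]
Hence \eqref{eq:asym} and Corollary~\ref{cor:main} hold for it under the same conditions on
$\ell_n$ and $\beta$.
\end{theorem}

\section{Non-Identical Distributions}

We now let the feature laws differ, and define $\delta$ and $h$ by \eqref{eq:def} with
$\lambda=\min_i\lmin(\E[x_ix_i^\top])>0$. Exploration and scores are as before. Let
$\mathcal{H}$ denote the exploration data, and let $T$ be the set of indices that may be
selected. The threshold of \citet{kim2026} is
\[
\alpha=\tfrac12\,\E\Bigl[\max_{i\in T}x_i^\top\hat\theta\Bigm|\mathcal{H}\Bigr].
\]

\paragraph{Explore-then-Decide.}
Here $T=\{\ell+1,\dots,n\}$, and the gambler takes the first $i\in T$ with
$s(x_i)\ge\alpha$.

\paragraph{Window Access.}
Here $T=[n]$. At stage $\ell+1$ the gambler may look back, and takes the highest-scoring item
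so far if its score is at least $\alpha$. Otherwise the gambler continues as above.

\medskip
The next bounds imply those of their Theorems~5.1 and~5.4 (see Appendix~\ref{app:noniid} for
the proof).

\begin{theorem}\label{thm:noniid}
Without and with window access, respectively,
\[
\E[X_\tau]\ge\frac{1-\delta}{2}\,\E\Bigl[\max_{i>\ell}X_i\Bigr]-\frac52h(\rho)
\qquad\text{and}\qquad
\E[X_\tau]\ge\frac{\OPT-\delta\sqrt{LS}}{2}-\frac52h(\rho).
\]
\end{theorem}

\section{Conclusion}

The noisy linear prophet inequality follows from two second-moment computations, one for a
resampled matrix product and one for the noise, together with the classical threshold
argument. The price is an eigenvalue bound of $\lambda\ell/8$ where the matrix Chernoff
inequality gives $\lambda\ell/2$. This affects only the unspecified constant in
$\varepsilon_n$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

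The first two lemmas use that the features are independent with
$\E[x_tx_t^\top]\succeq\lambda I$, but not that they are identically distributed. Let
$\mathcal{E}=\{\lmin(G)\ge\lambda\ell/8\}$.

\begin{lemma}\label{lem:gram}
$\Prob(\mathcal{E}^c)\le\delta$.
\end{lemma}

\begin{proof}
Put $\kappa=\lambda/L\le1$ and $B_t=I-x_tx_t^\top/L$. Since $0\preceq B_t\preceq I$, we have
$B_t^2\preceq B_t\preceq I$, and so $\E[B_t^2]\preceq(1-\kappa)I$. Let
$m=\lceil\ell/2\rceil$. Draw $J_1,\dots,J_m$ uniformly from $[\ell]$, independently of each
other and of the features, and set $P_0=I$ and $P_k=B_{J_k}P_{k-1}$.

For $k\le m$, the past $(J_r,x_{J_r})_{r<k}$ determines $P_{k-1}$. It involves only the
features indexed by $U=\{J_1,\dots,J_{k-1}\}$, and $|U|\le\ell/2$. Hence
\[
\E[B_{J_k}^2\mid\text{past}]
=\frac1\ell\sum_{t\in U}B_t^2+\frac1\ell\sum_{t\notin U}\E[B_t^2]
\preceq(1-\kappa/2)I.
\]
As $\|P_k\|_F^2=\tr(P_{k-1}^\top B_{J_k}^2P_{k-1})$, this gives
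$\E\|P_k\|_F^2\le(1-\kappa/2)\,\E\|P_{k-1}\|_F^2$.

If we condition on the features instead, the factors $B_{J_k}$ are independent with mean
$\bar B=I-G/(\ell L)$. Thus $\E[P_m\mid x_1,\dots,x_\ell]=\bar B^m$, and by Jensen's
inequality,
\[
\E\|\bar B^m\|_F^2\le\E\|P_m\|_F^2\le d(1-\kappa/2)^m\le d(1-\kappa/4)^{2m}.
\]
On $\mathcal{E}^c$, the symmetric matrix $\bar B$ has an eigenvalue above $1-\kappa/8$, so
$\|\bar B^m\|_F^2\ge(1-\kappa/8)^{2m}\ge(1-\kappa/4)^m$. Markov's inequality yields
$\Prob(\mathcal{E}^c)\le d(1-\kappa/4)^m\le de^{-\kappa\ell/8}$.
\end{proof}

Let $\Delta=\sqrt{L/\lmin(V)}\,(\|\hat\theta-\theta\|_V+\rho)$. By Cauchy--Schwarz, whenever
$\|x\|_2^2\le L$,
\begin{equation}\label{eq:close}
|s(x)-x^\top\theta|\le|x^\top(\hat\theta-\theta)|+\rho\|x\|_{V^{-1}}\le\Delta.
\end{equation}

\begin{lemma}\label{lem:error}
$\E[\Delta\oneE]\le h(\rho)$.
\end{lemma}

\begin{proof}
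We have $V(\hat\theta-\theta)=\sum_{t\le\ell}\eta_tx_t-\beta\theta$. Given the features, the
$\eta_t$ are independent and centered, so the cross terms vanish and
\[
\E\bigl[\|\hat\theta-\theta\|_V^2\bigm|x_1,\dots,x_\ell\bigr]
\le\sigma^2\tr(V^{-1}G)+\beta^2\theta^\top V^{-1}\theta\le\sigma^2d+\beta S.
\]
The last step uses $G\preceq V$ and $\beta I\preceq V$. By Jensen's inequality, the
conditional mean of $\|\hat\theta-\theta\|_V$ is at most $\sqrt{\sigma^2d+\beta S}$. The
claim follows because the features determine $\mathcal{E}$, and $\lmin(V)\ge\lambda\ell/8$ on
$\mathcal{E}$.
\end{proof}

\begin{lemma}\label{lem:accept}
Fix the exploration data, let $z\sim\mathcal{D}_x$, and put
$\mu=\E[z^\top\theta\mid z\text{ passes}]$. Then $\mu\ge\OPT-2\Delta$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be independent copies of $z$. Passing has probability $1/n$, and
$(s(z)-\alpha)\mathbf{1}\{z\text{ passes}\}=(s(z)-\alpha)^+$. Therefore
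\[
\E[s(z)\mid z\text{ passes}]=\alpha+\sum_{i=1}^n\E[(s(z_i)-\alpha)^+]
\ge\E\Bigl[\max_{i\in[n]}s(z_i)\Bigr].
\]
By \eqref{eq:close}, the left side is at most $\mu+\Delta$ and the right side is at least
$\OPT-\Delta$.
\end{proof}

We now combine the lemmas. Rewards are nonnegative, so $\mu\ge0$, and averaging over the
exploration data gives
\begin{equation}\label{eq:mu}
\E[\mu]\ge\E[(\OPT-2\Delta)\oneE]\ge(1-\delta)\OPT-2h(\rho).
\end{equation}
Given the exploration data, the later features pass independently, each with probability
$1/n$. Hence
\[
\E[X_\tau]=(w_1+\dots+w_{n-\ell})\,\E[\mu],
\qquad\text{where } w_j=\frac1n\Bigl(1-\frac1n\Bigr)^{j-1}.
\]
Since $w_1+\dots+w_n=1-(1-1/n)^n\ge1-1/e$ and $w_j\le1/n$, the factor in front of $\E[\mu]$
lies between $1-1/e-\ell/n$ and $1$. Together with \eqref{eq:mu}, this proves
\eqref{eq:finite}.

Under the hypotheses of \eqref{eq:asym}, both $\ell_n/n$ and $\delta$ tend to $0$. Also
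$\rho_{\ell_n}\le\rho_n$, and the logarithm in $\rho_n$ is at most
$\log n+\log(1+Ln/\beta)=\mathcal{O}(\log(Ln))$. So \eqref{eq:asym} holds with
$\varepsilon_n=2h(\rho_n)/\OPT$. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

Generate all $n$ stages regardless of stopping, and condition on the set $\mathcal{I}$ of
exploration stages. If we also fix the data at those stages, the other features pass
independently, each with probability $1/n$. Hence
\[
\E[X_\tau\mid\mathcal{I}]=\sum_{j=1}^{n-|\mathcal{I}|}w_j\,\E[\mu_j\mid\mathcal{I}],
\]
where $\mu_j\ge0$ is the quantity of Lemma~\ref{lem:accept} at the $j$th stage outside
$\mathcal{I}$.

Call a stage $i$ \emph{good} if $i\notin\mathcal{I}$ and $k_i\ge\ell$. At a good stage,
\eqref{eq:mu} with $k_i$ samples and radius $\rho_{k_i}\le\rho_n$ gives
$\E[\mu_j\mid\mathcal{I}]\ge(1-\delta)\OPT-2h(\rho_n)$. If $N$ stages are not good, then the
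weights $w_j$ of the good stages have a sum between $1-1/e-N/n$ and $1$. Thus
\[
\frac{\E[X_\tau]}{\OPT}\ge1-\frac1e-\frac{\E[N]}{n}-\delta-\frac{2h(\rho_n)}{\OPT}.
\]
The $\ell$th success in a sequence of Bernoulli$(\varepsilon)$ trials occurs at mean time
$\ell/\varepsilon$. So $\E[N]\le\varepsilon n+\ell/\varepsilon=2\sqrt{\ell n}$. The limit is
taken as in Appendix~\ref{app:main}. \qed

\subsection{Proof of Theorem~\ref{thm:noniid}}\label{app:noniid}

Let $M=\E[\max_{i\in T}X_i\mid\mathcal{H}]$. The second inequality in \eqref{eq:close} gives
$|2\alpha-M|\le\Delta$.

Condition on $\mathcal{H}$. The gambler is offered independent scores
$W_1,\dots,W_{n-\ell}$, where $W_r=s(x_{\ell+r})$, except that
$W_1=\max_{i\le\ell+1}s(x_i)$ under window access. Let $p$ be the probability that every
offer is refused. Offer $r$ is reached with probability at least $p$, independently of $W_r$.
So the accepted score, counted as $0$ if there is none, has mean at least
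\[
(1-p)\alpha+p\sum_r\E[(W_r-\alpha)^+\mid\mathcal{H}]
\ \ge\ (1-p)\alpha+p\,(M-\Delta-\alpha)\ \ge\ \frac M2-\frac32\Delta.
\]
The first step uses $\sum_r(W_r-\alpha)^+\ge\max_rW_r-\alpha$ and \eqref{eq:close}. By
\eqref{eq:close} again, $\E[X_\tau\mid\mathcal{H}]\ge M/2-5\Delta/2$. Since $X_\tau\ge0$,
integrating over $\mathcal{E}$ and applying Lemma~\ref{lem:error} gives
\[
\E[X_\tau]\ge\tfrac12\E[M\oneE]-\tfrac52h(\rho).
\]
Without window access, $M$ is the constant $\E[\max_{i>\ell}X_i]$. With window access,
$\E[M]=\OPT$ and $0\le M\le\sqrt{LS}$. In each case Lemma~\ref{lem:gram} gives the stated
bound. \qed

\end{document}
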